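# Existence of Stable Clusterings of Rankings: A Dichotomy for Additive Distances and Admissible Aggregation Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Rankings are commonly clustered by alternating two steps: an aggregation rule computes the centroid of each cluster, and a distance sends each ranking to its closest centroid. A clustering is *stable* if neither step needs to change it. Stable clusterings exist when the rule minimizes the sum of the distances. We prove a converse.

We consider rational-valued distances that vanish only on equal rankings, are symmetric on two items, and add up over consecutive blocks of items, as Kendall tau, Spearman and footrule do. We consider rules that treat such blocks separately, depend only on proportions, follow the majority on two items, and follow a nearly unanimous population. The number of items is unbounded. For each fixed $k\ge2$, every population with at least $k$ distinct rankings has a stable $k$-clustering *if and only if* the rule always minimizes the sum of the distances. For every other such pair, deciding whether a stable $k$-clustering exists is NP-hard, provided the rule takes polynomial time for each fixed number of items.

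## 1 Introduction

A population of rankings is often summarized by splitting it into a few clusters and reporting one aggregate ranking for each. Two tools must be chosen for this purpose: an aggregation rule, often borrowed from social choice, and a distance between rankings. Viappiani [2015] proposed to choose them together, so that the distance *characterizes* the rule, meaning that the rule minimizes the total distance to its inputs. He found such distances for scoring rules, extending the classical link between Borda count and the Spearman distance [Marden, 1996].

There are good reasons to depart from this prescription. Kendall tau is NP-hard to minimize [Bartholdi *et al.*, 1989], so it is tempting to combine it with a cheap rule. One may also want Borda centroids together with a true metric, although no metric characterizes Borda [Viappiani, 2015].

This raises the question of whether characterization is really needed. A very weak requirement on a rule and a distance is that a self-consistent answer should *exist*: each centroid is the aggregate of its cluster, and each ranking belongs to a closest centroid. No objective function or algorithm is involved in this requirement.

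In this work we show that it already forces characterization, up to ties. The result holds for each fixed number $k\ge2$ of clusters, over unboundedly many items, for the *additive* distances and *admissible* rules of Section 3. The main assumption is that both treat consecutive blocks of items separately. We do not assume that the rule optimizes anything, or that it is neutral or monotone.

We also obtain a dichotomy for these pairs. If the rule misses the minimum on even one population, and takes polynomial time for each fixed number of items, then the existence of a stable clustering is NP-hard to decide. Borda count with Kendall tau is one such pair.

## 2 Distance-based Clustering and Stability

A ranking $\pi\in S_n$ gives the position $\pi(i)$ of each of $n\ge2$ items. We also write it as a list $\langle\pi^{-1}(1),\dots,\pi^{-1}(n)\rangle$. A *population* is a nonempty finite family of users, each holding a ranking. We identify it with its count vector $P\in\mathbb N^{S_n}$. We write $e_\sigma$ for the unit vector of $\sigma$, and $|P|$ for the sum of the coordinates. In computational problems the users are listed one by one.

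An aggregation rule $g$ maps each population, on any number of items, to one ranking. Tie-breaking is thus part of the rule. In a distance $d(\pi,\sigma)$, the first argument is the centroid.

**Algorithm 1:** Clustering with rule $g$ and distance $d$.

1. Choose initial centroids $\bar\pi_1,\dots,\bar\pi_k$.
2. Assign each user to a closest centroid, taking the lowest index in case of ties.
3. Replace the centroid of each nonempty cluster $C_r$ by $g(C_r)$.
4. Repeat steps 2 and 3 until the assignment no longer changes.

**Definition 1.** A *stable $k$-clustering* is a partition of the users into $k$ nonempty clusters such that the centroids $g(C_1),\dots,g(C_k)$ are distinct, and each user is at least as close to her own centroid as to any other.

If Algorithm 1 stops with $k$ nonempty clusters, its output is stable. When no stable $k$-clustering exists, every initialization therefore leads to an infinite run or to an empty cluster.

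## 3 Distances and Aggregation

For $\pi\in S_n$ and $\pi'\in S_{n'}$, the *concatenation* $\pi\oplus\pi'\in S_{n+n'}$ gives position $\pi(i)$ to item $i\le n$, and position $n+\pi'(i)$ to item $n+i$. We call the two groups of items *blocks*.

### 3.1 Admissible Aggregation Rules

**Definition 2.** A rule $g$ is *admissible* iff it satisfies the following properties:

- **(R1)** $g(jP)=g(P)$ for every positive integer $j$.
- **(R2)** For each $n$ there is $\varepsilon_n>0$ such that $g(P)=\sigma$ whenever $P_\sigma\ge(1-\varepsilon_n)|P|$.
- **(R3)** On two items, $g$ follows the strict majority when there is one.
- **(R4)** $g(\sigma_1\oplus\sigma_1',\dots,\sigma_m\oplus\sigma_m')=g(\sigma_1,\dots,\sigma_m)\oplus g(\sigma'_1,\dots,\sigma'_m)$.

Property (R4) only concerns populations in which everybody ranks one block above the other. With lexicographic tie-breaking, admissible rules include Borda, Kemeny, Copeland, ranked pairs, and sorting by median position. They also include the *geometric* scoring rules, which sort items by decreasing $v(i)=\sum_u a^{\sigma_u(i)}$ for a rational $0<a<1$.

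### 3.2 Additive Distance Measures

**Definition 3.** A distance $d$, defined on every $S_n$ with nonnegative rational values, is *additive* iff

- $d(\pi,\sigma)=0$ exactly when $\pi=\sigma$,
- $d$ is symmetric on $S_2$, and
- $d(\pi\oplus\pi',\sigma\oplus\sigma')=d(\pi,\sigma)+d(\pi',\sigma')$.

Examples are the Kendall tau, Spearman, footrule, Hamming, Cayley and Ulam distances. We require neither the triangle inequality nor symmetry beyond two items. We denote the two rankings in $S_2$ by $+$ and $-$, and scale $d$ so that $d(+,-)=1$.

## 4 Connection between Stable Clusterings and Distance Minimization

Let $D(\pi;P)=\sum_\sigma P_\sigma\, d(\pi,\sigma)$. A *median* of $P$ is a ranking that minimizes $D(\cdot\,;P)$.

**Definition 4.** The distance $d$ *characterizes $g$ up to ties* iff $g(P)$ is a median of $P$ for every population $P$.

This is the single-valued form of the definition in [Viappiani, 2015]. Our main result is the following.

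**Theorem 1.** *Let $g$ be admissible, let $d$ be additive, and fix $k\ge2$. The following statements, each ranging over all numbers of items, are equivalent.*

- *(a) $d$ characterizes $g$ up to ties.*
- *(b) Every population with at least $k$ distinct rankings has a stable $k$-clustering.*
- *(c) Algorithm 1 with $k$ clusters stops on every population, from every initialization.*

One direction is the standard argument for algorithms of the $k$-means type [Selim and Ismail, 1984].

**Proposition 1.** *For any rule, and any nonnegative distance that vanishes exactly on equal rankings, (a) implies (b) and (c).*

*Proof:* Choose an assignment and $k$ centroids that minimize the total distance from users to their centroids. By (a), we may take each nonempty cluster's centroid to be its aggregate. By optimality, every user has a closest centroid. Suppose that fewer than $k$ distinct centroids are in use. Then some user is at positive distance, and placing a spare centroid at her ranking lowers the total, a contradiction. This proves (b).

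During Algorithm 1 the total never increases, so it is eventually constant. From then on a user can only move to an equally close centroid of lower index. This proves (c). ■

For the converse, fix $n$ such that $g$ misses the medians of some population on $X=S_n$. We must turn this one error into a population in which *every* partition is unstable.

### 4.1 Reduction to a Single Cluster

We first introduce a game with one cluster. The cluster has permanent *residents*, and *movers* join it when its centroid is close enough to them.

**Definition 5.** A *game* has a finite set of movers $v$, each with a positive integer weight $m_v$ and a rational radius $r_v$. It has $M$ residents, where $M>W:=\sum_v m_v$, and a finite list of blocks. Given a set $S$ of movers, each block has an outcome and charges a cost to every mover, whether in $S$ or not. There are two kinds of blocks.

- A *ranking block* specifies a population $Q$ on $X$ with $|Q|=M$, and rankings $\tau_v\in X$. Its outcome is $\pi=g(Q+\sum_{v\in S}m_ve_{\tau_v})$, and it charges $d(\pi,\tau_v)$ to $v$.
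- A *gate* specifies signs $s_v=\pm1$ and a rational threshold $\theta$. Its outcome is $+$ if $\sum_{v\in S}m_vs_v>\theta$, and $-$ otherwise. It charges $1$ to $v$ if the outcome differs from $s_v$, and $0$ otherwise.

Let $c_v(S)$ be the total charge to $v$, and let $T(S)=\{v:c_v(S)\le r_v\}$. An *equilibrium* is a set with $T(S)=S$. A *trap* is a game without an equilibrium. The *size* of a game is $M$ plus the number of blocks.

**Proposition 2.** *Fix $k\ge2$. From a game one can build, in polynomial time, a population with at least $k$ distinct rankings that has a stable $k$-clustering iff the game has an equilibrium. If the game is a trap, Algorithm 1 runs forever on this population from some initialization.*

*Proof:* **Normalization.** Multiply $M$, the resident populations, the weights and the thresholds by $4$. By (R1), no outcome changes. Gate sums are now multiples of $4$, so we may take each $\theta\equiv2\pmod 4$ with $|\theta|\le W+2\le M$. By (R3), a gate is then a two-item block aggregated by $g$, in which $(M-\theta)/2$ residents hold $+$ and the others hold $-$.

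Next, repeat every block $4q$ times, where $q$ is a common denominator of the values of $d$ on $X$, and scale the radii accordingly. Let $\Gamma$ be the sum, over the blocks, of the largest distance possible in each. Both $\Gamma$ and all costs are multiples of $4$. We may therefore take $r_v\equiv2\pmod4$ and $-2\le r_v\le\Gamma+2$. Put $H=\Gamma+2$.

**The population.** Each user's ranking begins with a *game part*, a concatenation over the blocks of the game. There are three kinds of users.

- There are $M$ residents. In each block, the $i$-th of them holds the $i$-th resident ranking of that block.
- There are $m_v$ copies of each mover $v$, holding the rankings and signs of $v$. Let $\eta_v$ be the distance from the identity to this game part. It is a multiple of $4$.
- There are copies of $k-1$ *guards* $R_1,\dots,R_{k-1}$, whose game part is the identity.

We append $k$ families of two-item blocks. For $j\le k-1$, family $j$ has $H_j=4^{k-1-j}H$ blocks, on which $R_j$ holds $-$ and everybody else holds $+$. Family $k$ has $2H$ blocks. On these, guards hold $-$, residents hold $+$, and mover $v$ holds $-$ on exactly
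$$j_v=(\eta_v+3H-r_v)/2$$
blocks. This is an integer in $[H,2H]$.

The users *after* $R_j$ are the residents, the movers, and the guards of larger index. Let $\varepsilon=\min(\varepsilon_n,1/3)$. The number of copies of $R_j$ is $\lceil k/\varepsilon\rceil$ times the number of users after it. Applying (R2)–(R4) block by block gives the following fact.

$(*)$ A cluster with at least a fraction $1/k$ of the copies of $R_j$, and with no guard of smaller index, has centroid $R_j$.

**Standard partitions.** For a set $S$ of movers, define a partition $\mathcal C(S)$. For $j\le k-1$, cluster $j$ contains the copies of $R_j$. Cluster $k-1$ also contains the movers outside $S$. Cluster $k$ contains the residents and the movers in $S$.

The first $k-1$ centroids are the guards. The last centroid $\bar\pi$ consists of the outcomes of the game at $S$, followed by $+$ on every appended block, because $M>W$. Guards and residents are strictly closest to their own centroids. A mover $v$ is at distance at least $4H$ from $R_j$ for $j\le k-2$, and at most $\Gamma+2H$ from $\bar\pi$. Moreover,
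$$d(R_{k-1},v)-d(\bar\pi,v)=(\eta_v+3H-j_v)-(c_v(S)+j_v)=r_v-c_v(S)\ne0. \tag{1}$$
Thus one iteration maps $\mathcal C(S)$ to $\mathcal C(T(S))$, without ties. It remains to show that every stable clustering is standard.

**Other partitions.** Take a stable $k$-clustering and $j\le k-1$. Suppose that for each $i<j$, one cluster consists exactly of the copies of $R_i$. By $(*)$, one of the remaining clusters has centroid $R_j$. It contains all copies of $R_j$, since the centroids are distinct.

At least one more cluster remains. Its members all come after $R_j$, so its centroid $\pi$ holds $+$ on families $1,\dots,j$. If $j\le k-2$, every user $u$ after $R_j$ satisfies
$$d(\pi,u)\le\Gamma+2H+\sum_{j<i\le k-1}H_i<H_j\le d(R_j,u).$$
Hence the cluster of $R_j$ contains nobody else, and the induction continues.

If $j=k-1$, every resident $u$ satisfies $d(\pi,u)\le\Gamma+2H<3H\le d(R_{k-1},u)$. All residents are then in the last cluster, and $\pi$ holds $+$ on every appended block. Repeated blocks have equal outcomes, so the calculation in Equation 1 shows that $d(R_{k-1},v)-d(\pi,v)\equiv2\pmod4$ for each mover $v$. All copies of $v$ therefore lie in the same cluster, and the partition is standard. ■

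### 4.2 Ladders

Our traps use negative feedback: one mover attracts a group of others, and their arrival drives it away, or the reverse.

A *ladder* is a game with movers $a_1,\dots,a_A$ of weight $1$, identical except for their radii, and one mover $b$ of weight $h$. Costs depend only on the number $\alpha$ of movers $a_i$ in $S$, and on the weight $\beta\in\{0,h\}$ contributed by $b$. Let $F(\alpha,\beta)$ be the cost of each $a_i$, and $G(\alpha,\beta)$ the cost of $b$. Since we choose the radii, we may add constants to $F$ and $G$ and multiply both by a positive rational.

**Observation 1.** *For rationals $\Lambda\ge|\lambda|$, adding gates and repeating blocks replaces $F$ and $G$ by*
$$F'=F+\lambda\beta-\Lambda\alpha,\qquad G'=G+\lambda\alpha-\Lambda\beta. \tag{2}$$

*Proof:* Take one gate for each threshold $\frac12,\frac32,\dots,A+h-\frac12$, with all signs $+$. Up to constants, these gates add $-(\alpha+\beta)$ to both costs. Next take one gate for each threshold $-h+\frac12,\dots,A-\frac12$, with sign $+$ for the $a_i$ and $-$ for $b$. Up to constants, these add $\beta-\alpha$ to $F$ and $\alpha-\beta$ to $G$. Use the two families with multiplicities $(\Lambda-\lambda)/2$ and $(\Lambda+\lambda)/2$, and clear denominators by repeating all blocks. ■

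**Proposition 3.** *Let $\{\beta_+,\beta_-\}=\{0,h\}$. Suppose that there are rationals $r_1\ge\dots\ge r_A$ with*
$$F(i-1,\beta_+)\le r_i<F(i,\beta_-)\qquad(1\le i\le A). \tag{3}$$
*Suppose also that $G(0,0)<G(A,h)$ if $\beta_+=h$, and that $G(A,0)<G(0,h)$ if $\beta_+=0$. Then some choice of radii makes the ladder a trap.*

*Proof:* Give $a_i$ radius $r_i$. Give $b$ the smaller of the two values of $G$ in the applicable inequality. Since the $r_i$ are nonincreasing, the movers of weight $1$ from the list $a_1,\dots,a_A$ present in an equilibrium are $a_1,\dots,a_\alpha$.

If $\beta=\beta_+$ and $\alpha<A$, Equation 3 puts $a_{\alpha+1}$ in $T(S)$. If $\beta=\beta_-$ and $\alpha>0$, it excludes $a_\alpha$ from $T(S)$. Only the states $(A,\beta_+)$ and $(0,\beta_-)$ remain. In the one where $b$ is absent, its cost equals its radius. In the one where $b$ is present, its cost exceeds its radius. Neither is an equilibrium. ■

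### 4.3 Every Error of the Rule Yields a Trap

For use in Section 5, we construct traps in which the movers have a very small share of the weight.

**Proposition 4.** *Suppose that $g$ misses the medians of some population on $X$. For every integer $L\ge2$ there is a trap with $M\ge LW$ and size polynomial in $L$. It can be built in time polynomial in $L$ if $g$ takes polynomial time on $X$.*

*Proof:* Let $\delta$ and $\Delta$ be the smallest positive value and the largest value of $d$ on $X$. Fix an integer $C>1+4\Delta/\delta$. In each of three cases we construct, for all large $N$, a trap of size polynomial in $N$ with $M/W=\Omega(N)$. Taking $N$ to be a large constant multiple of $L$ then suffices.

**Case 1.** *There are a population $P$ with $g(P)=z$ and an integer $A\ge1$ such that $g(P+v)\ne z$, where $v=Ae_z$.*

By (R1), $g(NP)=z$ and $g(NP+Nv)\ne z$. Hence some $P^+=NP+jv$, with $0\le j<N$, satisfies
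$$g(P^+)=z,\qquad g(P^++v)\ne z. \tag{4}$$
Use one ranking block with residents $P^+$, and one mover with ranking $z$, weight $A$ and radius $0$. Its cost is zero when it is absent and positive when it is present. This is a trap.

**Case 2.** *Case 1 fails, but $g(P)=z\ne g(P+v)$ for some populations $P$ and $P+v$ with $v=h(Ce_z\pm e_t)$, where $t\ne z$ and $h\ge1$ is an integer.*

Obtain $P^+$ satisfying Equation 4 in the same way. Put $A=Ch$ and $P^-=P^+\pm he_t$, with the same sign as in $v$. Since Case 1 fails,
$$g(P^++\alpha e_z)=z,\qquad g(P^-+\alpha e_z)\ne z\qquad(0\le\alpha\le A).$$

Form a ladder with one ranking block, whose residents are the smaller of $P^+$ and $P^-$. The $a_i$ hold $z$ and $b$ holds $t$. Let $\beta_\pm$ be the value of $\beta$ that gives $P^\pm$. Then $F(\alpha,\beta_+)=0$, $F(\alpha,\beta_-)\ge\delta$, and $0\le G\le\Delta$.

Apply Equation 2 with $\Lambda=\delta/(4h)$, taking $\lambda=\Lambda$ if $\beta_+=h$ and $\lambda=-\Lambda$ otherwise. The radii $r_i=F'(i-1,\beta_+)$ are decreasing, and
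$$F'(i,\beta_-)-r_i\ge\delta-\Lambda h-\Lambda>0.$$
The required inequality for $G'$ holds with a gap of at least $\Lambda(A-h)-\Delta=\delta(C-1)/4-\Delta>0$. Proposition 3 gives a trap.

**Case 3.** *Cases 1 and 2 both fail.*

Extend $g$ to nonzero nonnegative rational vectors by (R1). Changing one coordinate $t\ne z$ at a time, we obtain
$$g(P)=z\ \text{ and }\ P'_z-P_z\ge C\sum_{t\ne z}|P'_t-P_t|\quad\Longrightarrow\quad g(P')=z. \tag{5}$$
We will find rankings $s$ and $t$ such that, on average, the effect of $t$ on the cost of $s$ differs from the effect of $s$ on the cost of $t$.

*Step 1: the regions of $g$ have thin boundaries.* For small $\eta>0$, let $B_\eta^z$ be the set of $p\in[0,2]^X$ such that $g$ takes both the value $z$ and another value at rational points within sup-distance less than $\eta$ of $p$. By Equation 5, each line in direction $e_z$ meets $B^z_\eta$ in a set of diameter at most $2C|X|\eta$. Thus $B_\eta=\bigcup_zB_\eta^z$ has volume $O(\eta)$.

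Let $\Sigma=\{q\ge0:|q|=1\}$. If $q\in B_\eta\cap\Sigma$, then $\xi q\in B_{2\eta}$ for all $\xi\in[1,2]$, by (R1). Consequently,
$$B_\eta\cap\Sigma\ \text{ has }(|X|-1)\text{-dimensional volume }O(\eta). \tag{6}$$

Call a positive real vector *regular* if $g$ is constant on the rational points near it. Almost every point of the positive orthant, and of $\Sigma$, is regular. Extend $g$ to regular points by that constant, and arbitrarily to the other irrational points. At regular points the extension is invariant under positive scaling. Define a bounded vector field $u$ by
$$u_\sigma(p)=d(g(p),\sigma).$$

*Step 2: the error gives a nonzero circulation.* Take $P$, $z=g(P)$ and $z'$ with $D(z;P)>D(z';P)$. Add to $P$ a small positive rational multiple of $\mathbf 1+C|X|e_z$. The strict inequality persists, and by Equation 5 the new $P$ is regular with value $z$. By (R2), the point $P'=P+Je_{z'}$ is regular with value $z'$ for large $J$.

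For a rational $\omega>0$, let $\psi(x)=x^3(\omega-x)^3$ on $[0,\omega]$ and $\psi(x)=0$ elsewhere. Let $\varphi(p)$ be $\prod_\sigma\psi(p_\sigma)$, normalized to have integral $1$. It is a $C^2$ function. Put
$$\tilde u(y)=\int_{p>0}\varphi(p-y)\,u(p)\,dp .$$

Integrate $\tilde u$ along the triangle $0\to P\to P'\to0$. As $\omega\to0$, dominated convergence shows that the first side contributes $D(z;P)+o(1)$. The third contributes $-D(z';P')+o(1)=-D(z';P)+o(1)$. The second side has direction $e_{z'}$, so its contribution is nonnegative.

Fix $\omega$ small enough that the total is positive. By Stokes' theorem there are $s,t\in X$ and a point $y$ of the triangle with
$$\partial_t\tilde u_s(y)\ne\partial_s\tilde u_t(y). \tag{7}$$
By continuity we may move $y$ slightly so that it is rational and positive.

*Step 3: restriction to populations of equal size.* For a $C^2$ function $\rho$ with compact support in the relative interior of $\Sigma$, and for small $x$, put
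$$U^\rho(x)=\int_\Sigma\rho(q)\,u(q+x)\,dq=(1+|x|)^{|X|-1}\int_\Sigma\rho\big((1+|x|)q-x\big)\,u(q)\,dq .$$
Here $|x|=\sum_\sigma x_\sigma$, and the equality uses scale invariance. The second expression shows that $U^\rho$ is $C^2$ near $0$.

With $\rho_\xi(q)=\varphi(\xi q-y)$ and a suitable normalization of $dq$, we have
$$\tilde u(y+x)=\int\xi^{|X|-1}\,U^{\rho_\xi}(x/\xi)\,d\xi ,$$
where $\xi$ ranges over a compact interval of positive numbers. The first derivatives of the integrand are continuous in $(x,\xi)$. By Equation 7, some $\rho=\rho_\xi$ with $\xi$ rational therefore satisfies $\partial_tU^\rho_s(0)\ne\partial_sU^\rho_t(0)$.

This $\rho$ is nonnegative, nonzero, and piecewise polynomial with rational coefficients. Put $U=U^\rho/\int_\Sigma\rho$. Exchanging $s$ and $t$ if necessary, we have
$$\mu:=\partial_tU_s(0)<\nu:=\partial_sU_t(0).$$
Put also $\kappa=\partial_sU_s(0)$ and $\kappa'=\partial_tU_t(0)$.

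*Step 4: the ladder.* Fix rationals $\lambda,\Lambda$ and a positive integer $K$ such that
$$\mu+\lambda<0<\nu+\lambda,\qquad\Lambda\ge\max(|\lambda|,\kappa),\qquad(\nu+\lambda)K>\Lambda-\kappa'.$$
Set $M=N^2$, $h=N$ and $A=KN$. For every population $Q$ on $X$ of size $M$, create $\lfloor M\rho(Q/M)\rfloor$ ranking blocks with residents $Q$. In all of them the $a_i$ hold $s$ and $b$ holds $t$. There are $O(M^{|X|})$ blocks.

Put $x=(\alpha e_s+\beta e_t)/M$. The average costs per block are normalized Riemann sums for $U_s(x)$ and $U_t(x)$, with mesh $O(1/M)$. Their error is $O(1/M)$, uniformly in $\alpha$ and $\beta$. Indeed, $\rho$ is Lipschitz, and rounding changes it by at most $1/M$. Also, $u(q+x)$ equals its value at the associated grid point unless $(q+x)/(1+|x|)\in B_{O(1/M)}$. By Equation 6, such $q$ have volume $O(1/M)$.

Since $x=O(1/N)$, replacing $U$ by its first-order expansion at $0$ adds another error $O(1/M)$. Scale the costs to $M$ times the average cost per block, and apply Equation 2. For constants $F_0,G_0$ independent of $\alpha$ and $\beta$, we get
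$$F'=F_0+(\kappa-\Lambda)\alpha+(\mu+\lambda)\beta+O(1),$$
$$G'=G_0+(\nu+\lambda)\alpha+(\kappa'-\Lambda)\beta+O(1).$$

Take $\beta_+=h$ and the nonincreasing radii $r_i=\max_{i\le j\le A}F'(j-1,h)$. Because $\kappa-\Lambda\le0$,
$$r_i\le F'(i,0)+(\mu+\lambda)N+O(1).$$
This gives Equation 3 for large $N$. Finally, for large $N$,
$$G'(A,h)-G'(0,0)=\big((\nu+\lambda)K+\kappa'-\Lambda\big)N+O(1)>0.$$
Proposition 3 gives a trap, with $M/W=N/(K+1)$.

In all three cases the construction uses finitely many rational constants that depend only on $g$ and $d$. It evaluates $g$ polynomially many times, on populations on $X$ of polynomial size. ■

*Proof of Theorem 1:* Proposition 1 shows that (a) implies (b) and (c). If (a) fails, Proposition 4 gives a trap, and Proposition 2 turns it into a population that violates both (b) and (c). ■

## 5 Deciding Whether a Stable Clustering Exists

One might hope to use a mismatched pair and to detect the populations on which it fails. This is intractable.

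**Theorem 2.** *Let $g$ be admissible and computable in polynomial time for each fixed number of items. Let $d$ be additive, and fix $k\ge2$. If $d$ does not characterize $g$ up to ties, it is NP-hard to decide whether a population has a stable $k$-clustering. The problem is NP-complete if, in addition, $g$ and $d$ are computable in polynomial time.*

*Proof:* Under the additional assumption, a partition can be checked in polynomial time. For hardness, by Proposition 2 it suffices to turn a 3-SAT formula into a game that has an equilibrium iff the formula is satisfiable. We build a trap that only a satisfying assignment can switch off.

Let the formula have $p$ clauses, each on three distinct variables. Pad the number $\ell$ of variables to a power of two. Let $\mathsf H$ be the Sylvester–Hadamard matrix of order $\ell$, which has entries $\pm1$ and satisfies $\mathsf H^{\mathsf T}\mathsf H=\ell I$.

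Take from Proposition 4 a trap with $M\ge20|X|\ell W$, and call its movers *old*. We may assume that their radii are at least $-1$. Let the integer $\Gamma$ bound the sum of the largest possible charges of its blocks.

**New movers.** Add *literals* $x_i,\bar x_i$ of weight $4W$ for $1\le i\le\ell$, and *flags* $f,\bar f$ of weight $2W$. Put $Z=4\ell W+2W$.

In each ranking block, remove $Z$ residents who hold a most frequent ranking, and give that ranking to all new movers. This is possible because $M/|X|\ge Z$. In each old gate, give all new movers sign $+$ and raise the threshold by $Z$. Whenever exactly one mover of each new pair is present, the old blocks behave as in the trap. The residents still outweigh the movers, since $M-Z>W+2Z$.

**New gates.** Put $K_3=\Gamma+1$, $K_2=\Gamma+K_3$ and $K_1=2(2pK_2+K_3+\Gamma)$.

- *Memory gates*, each repeated $K_1$ times. For each row $j$ of $\mathsf H$ and each odd $\theta$ with $|\theta|<\ell$, there are two gates with threshold $4W\theta$. In both, $x_i$ has sign $\mathsf H_{ji}$ and $\bar x_i$ has the opposite sign. In the first, $f$ and the old movers have sign $+$ and $\bar f$ has sign $-$. In the second, these signs are reversed.
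- *Clause gates*, each repeated $K_2$ times. For each clause there are two gates with threshold $4W(\ell-5)$. In both, $\bar f$ and the negations of the clause's three literals have sign $-$, and the other new movers have sign $+$. Old movers have sign $+$ in the first and $-$ in the second.
- A *switch gate*, repeated $K_3$ times, with threshold $4\ell W$. Every mover except $\bar f$ has sign $+$.

The radii are as follows.

| Mover | Radius |
|---|---|
| $x_i$ | $K_1(\ell^2+\frac12)$ |
| $\bar x_i$ | $K_1(\ell^2-\frac12)$ |
| $f$ | $K_1\ell^2+K_2$ |
| $\bar f$ | $K_1\ell^2+K_2(2p-1)$ |
| old mover $v$ | $r_v+K_1\ell^2+K_2p+K_3$ |

**Literals.** For any $S$, let $n_i$ count the $2\ell^2$ memory gates, without repetitions, whose outcome disagrees with $x_i$. The other $2\ell^2-n_i$ disagree with $\bar x_i$. All remaining blocks together charge at most $K_1/2$. Hence $x_i\in T(S)$ iff $n_i\le\ell^2$, and $\bar x_i\in T(S)$ iff $n_i>\ell^2$. Every equilibrium thus contains exactly one literal of each pair.

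Now let $S$ be any set with this property, and let $y\in\{\pm1\}^\ell$ be the assignment that it encodes. In memory and clause gates, the flags and old movers contribute at most $3W$ in absolute value. The contribution of the literals is at least $4W$ away from the threshold, so the literals decide these gates.

A memory gate has outcome $+$ iff $(\mathsf Hy)_j>\theta$. Summed over $\theta$, these outcomes give $(\mathsf Hy)_j$. Therefore
$$n_i=\ell^2-\sum_j\mathsf H_{ji}(\mathsf Hy)_j=\ell^2-\ell y_i ,$$
and $T(S)$ contains the same literals as $S$.

**Flags.** If a clause has $j$ true literals, the literals contribute $4W(\ell-6+2j)$ to its gates. These gates thus have outcome $+$ iff the clause is satisfied.

Let $e$ be the number of violated clauses. The memory gates charge each flag $K_1\ell^2$. The clause gates charge $2K_2e$ to $f$ and $2K_2(p-e)$ to $\bar f$. The other blocks charge at most $K_2$. So $f\in T(S)$ iff $e=0$, and $\bar f\in T(S)$ iff $e\ge1$.

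**Old movers.** The memory and clause gates charge each old mover exactly $K_1\ell^2+K_2p$. Suppose that $S$ is an equilibrium with $e\ge1$. Then $\bar f$ is present and $f$ is absent, so the switch has outcome $-$ and charges each old mover $K_3$. The new charges equal the increase in the radii. The old movers in $S$ then form an equilibrium of the trap, which is impossible.

Conversely, let $y$ satisfy the formula. Let $S$ consist of the true literals, $f$, and all old movers. The switch has outcome $+$ and charges the old movers nothing. Since $r_v+K_3\ge\Gamma$, they all belong to $T(S)$. Hence $S$ is an equilibrium. ■

## 6 Application to Common Rules and Distances

We say that a pair $(g,d)$ is *safe* if it satisfies statement (b) of Theorem 1. For admissible rules and additive distances, this does not depend on $k\ge2$.

**Spearman distance.** Its medians are the Borda rankings [Marden, 1996]. An admissible rule is therefore safe with Spearman iff it is Borda count with some tie-breaking.

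Consider $p$ copies of $\langle1,2,3\rangle$ and $q$ copies of $\langle2,3,1\rangle$, with $q<p<2q$. Borda puts item 2 first. Kemeny, Copeland, ranked pairs and median position all return $\langle1,2,3\rangle$. The geometric rule also puts item 1 first when $p/q>1+a$. None of these rules is safe with Spearman. This includes the geometric rule with $a=1/2$, which is paired with Spearman as a baseline in the recommendation experiment of [Viappiani, 2015].

**Metrics.** Under a metric, a ranking held by a strict majority is the unique median. In the population above, take $p=q+1$ with $q$ large. Borda and the geometric rule then put item 2 first. These scoring rules are therefore unsafe with every additive metric.

**Kendall tau and Ulam distances.** Computing a median is NP-hard for both [Bartholdi *et al.*, 1989; Fischer *et al.*, 2025]. Unless P = NP, no admissible polynomial-time rule is safe with either of them. Replacing Kemeny aggregation by an admissible fast heuristic thus loses even the guarantee that a self-consistent clustering exists.

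**A safe additive distance for geometric weights.** Consider
$$d_a(\pi,\sigma)=\sum_{i=1}^n a^{\sigma(i)-\pi(i)}-n ,$$
the Itakura–Saito divergence between the two score vectors. By the inequality of arithmetic and geometric means it is positive for $\pi\ne\sigma$, and the other conditions of Definition 3 are immediate. We have $D(\pi;P)=\sum_ia^{-\pi(i)}v(i)-n|P|$, which is minimized by sorting the scores $v(i)$ in decreasing order. So the geometric rule is safe with $d_a$.

Table 1: Existence of a stable $k$-clustering, for fixed $k\ge2$ and at least $k$ distinct rankings.

| Aggregation rule | Distance measure | Existence |
|---|---|---|
| Borda | Spearman | always |
| Kemeny | Kendall tau | always |
| Geometric | $d_a$ | always |
| Borda, geometric | Kendall tau, footrule, Hamming, Cayley, Ulam | NP-complete |
| Geometric, Copeland, ranked pairs, median position | Spearman | NP-complete |
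| Kemeny | Spearman | NP-hard |

**Role of the assumptions.** Neither additivity nor (R4) can simply be dropped. Squaring a distance does not change the stable clusterings. Hence Kemeny is safe with squared Kendall tau, and the minimizer of squared Kendall tau, which satisfies (R1)–(R3), is safe with Kendall tau. Yet the two distances have no common median for two copies of $\langle1,2,3\rangle$ and one of $\langle3,2,1\rangle$.

The converse and the hardness result do not cover plurality, which is not admissible. Nor do they cover the positional Spearman distance with nonlinear weights, which is not additive.

## 7 Conclusion

For admissible rules and additive distances, over unboundedly many items, we showed that stable clusterings always exist exactly when the distance characterizes the rule up to ties. For the other such pairs, existence is NP-hard to decide whenever the rule takes polynomial time for each fixed number of items. It remains open which pairs are safe when the distance weights positions.

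Earlier work asks which rules minimize a sum of distances [Conitzer *et al.*, 2009], or which distance a given rule minimizes [Viappiani, 2015; Fujishige and Nakada, 2026]. For vectors, Banerjee *et al.* [2005] show, under regularity conditions, that the losses minimized by the mean are the Bregman divergences. Minimization is the premise of the convergence theory of Selim and Ismail [1984] and of the ranking clustering method of Kamishima and Akaho [2009]. Here it is the conclusion.

Fattahi *et al.* [2025] prove that finding an *optimal* clustering under the Spearman distance is NP-hard. Theorem 2 instead concerns the existence of any fixed point. Lederman *et al.* [2026] show that for $k$-means on noisy high-dimensional data, all roughly balanced partitions can be fixed points. The guards in Proposition 2 serve to exclude unintended fixed points of this kind.

Our result is close in spirit to the theorem of Gopalakrishnan *et al.* [2014] that, in cost sharing games, a potential is necessary to guarantee pure equilibria. Equilibria in which groups choose policies and individuals choose groups are studied by Caplin and Nalebuff [1997]. Case 1 of Proposition 4 is a form of the no-show paradox [Moulin, 1988]. The use of circulations in Case 3 is inspired by integrability conditions in mechanism design [Rochet, 1987; Archer and Kleinberg, 2014].
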